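# The Price of Local Updates in Online Non-Negative Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Passive-aggressive algorithms for non-negative matrix factorization (NMF) are *local*: each round touches the state of one user and one item only. Their known regret bound assumes that one factor is fixed. We ask what any local algorithm, even with unlimited storage per user and per item, can guarantee when both factors are unknown and the entries of an $n\times n$ matrix arrive in a worst-case order. Against factorizations of constant rank $m\ge2$ with entries in $[0,1]$, the optimal absolute-loss regret over $T\ge n\log_2 n$ rounds is $\Theta(\sqrt{nT\log n})$, whereas non-local algorithms attain $O(\sqrt{nT})$. For exact prediction, the gap is polynomial. For every $\delta>0$, infinitely many $m$ and all $n\ge \mathrm{poly}(m)$, local algorithms can be forced to make $m^{2-\delta}n$ errors on noiseless rank-$m$ NMF instances with integer ratings of size $\mathrm{poly}(m)$. An inefficient non-local algorithm makes $O(mn\log m)$. For semi-NMF, a polynomial gap persists even when every observed rating is 0 or 1.

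## 1 Introduction

Online matrix factorization owes its scalability to a simple access pattern. When user $u$ rates item $i$, the algorithm reads two vectors $\boldsymbol p_u$ and $\boldsymbol q_i$, modifies them and leaves everything else alone. Stochastic Gradient Descent (SGD) works in this way, and so does the non-negative passive-aggressive (NN-PA) family of Blondel, Kubo and Ueda [2014]. Their Corollary 1 bounds the regret of NN-PA-I when one factor is held fixed. It leaves open what can be guaranteed when both factors must be learned.

In this paper, we show that the access pattern itself limits such guarantees, whatever the update rule.

Let $P$ be an $n\times m$ matrix with rows $\boldsymbol p_u$ and let $Q$ be an $m\times d$ matrix with columns $\boldsymbol q_i$. We write $N=n+d$ and
$$\gamma(P,Q)=\max_u\|\boldsymbol p_u\|\cdot\max_i\|\boldsymbol q_i\|.$$
On round $t$, an entry $(u_t,i_t)$ is announced, the algorithm predicts $\hat y_t$, and the rating $y_t$ is revealed. The regret against $(P,Q)$ is
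$$\sum_{t=1}^T|\hat y_t-y_t|-\sum_{t=1}^T|\boldsymbol p_{u_t}\cdot\boldsymbol q_{i_t}-y_t|.$$

In a **local algorithm**, every user and every item owns a private state of arbitrary size. There may also be a shared register of $s$ bits, with $s=0$ unless stated otherwise. The initial states and a random seed are independent of the ratings. The prediction $\hat y_t$ is a function of $t$, $u_t$, $i_t$, the seed, the register and the states of $u_t$ and $i_t$. These two states and the register are then overwritten by functions of the same quantities and $y_t$. This model covers NN-PA, SGD and their variants with per-vector momentum or learning rates. The register can hold, for example, a global bias.

With $Q$ fixed and the best choice of its parameter, NN-PA-I has regret at most $\gamma(P,Q)\sqrt{nT}$. A non-local algorithm can attain $O(\gamma\sqrt{NT})$ against all factorizations with $\gamma(P,Q)\le\gamma$, without knowing either factor (c.f. Section 6.1). One might therefore hope for a local algorithm that does the same. We prove that none exists, and that for finer tasks the loss is much larger.

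- **Bounded ratings.** For $d=n$, even $m\le n/2$ and $T\ge mn\log_2n$, local algorithms have regret $\Omega(\sqrt{mnT\log n/\log m})$ against rank-$m$ NMF with entries in $\{0,1\}$ (Section 3).
- **Exact predictions.** With insensitivity $\epsilon=0$, a round of NN-PA is passive when its prediction is exact. On noiseless NMF instances with polynomially bounded integer ratings, local algorithms can be forced to make $m^{2-\delta}n$ inexact predictions, where $O(mn\log m)$ suffice without locality. At rank $n^{0.82}$, they can be wrong on almost all $n^2$ entries (Section 4).
- **Semi-NMF.** If only $Q$ must be non-negative, as in the extension proposed by Blondel et al., then the $m^{2-\delta}n$ bound holds for the absolute loss with observed ratings in $\{0,1\}$ (Section 4).
- **Tightness.** A local passive-aggressive algorithm with large states has regret at most $\gamma\sqrt{NT\ln N}$. The first lower bound is thus tight for constant rank, and tight up to $O(\sqrt{\log m})$ in general (Section 5).

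All our lower bounds use $d=n$ and a fixed list of entries, which the algorithm may know in advance.

## 2 Hiding ratings from a local algorithm

In this section, we describe the mechanism behind all our lower bounds. A *matching* is a set of entries, no two of which share a row or a column. While a matching is being presented, no private state is visited twice. A fact revealed on its first entry therefore cannot reach the other entries, except through the register.

For example, let users and items be the strings in $\{0,1\}^v$. Let the rating of $(u,i)$ be $\beta\cdot(u+i)\bmod 2$ for a random $\beta\in\{0,1\}^v$. Present the $v$ matchings $\{(u,u+e_j)\}_u$ one after another. All ratings in the $j$-th matching equal $\beta_j$, and yet a local algorithm has to guess each of them.

In general, a *schedule* consists of matchings $M_1,\dots,M_D$, not necessarily distinct, and independent symbols $\beta_1,\dots,\beta_D$, each uniform on a set of size $W$. The rating of each entry of $M_j$ is a function of $\beta_1,\dots,\beta_j$ that is one-to-one in $\beta_j$ when the earlier symbols are fixed.

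To *run $L$ copies* of a schedule, we place them on disjoint users and items and draw their symbols independently. Then, for $j=1,\dots,D$ and for each $e\in M_j$, we present the $L$ copies of $e$ consecutively. This takes $T=L\sum_j|M_j|$ rounds.

**Lemma 1** *Run $L$ copies of a schedule against a local algorithm with $s$ shared bits, and let $\eta=\sqrt{s/L}$. The expected number of rounds with $\hat y_t\ne y_t$ is at least $(1-1/W-\eta)T$. If $W=2$ and all ratings lie in $\{0,1\}$, then*
$$\mathbb E\sum_t|\hat y_t-y_t|\ge(1/2-\eta)T.$$

*Proof.* Fix $j$ and $e\in M_j$, and consider the $L$ rounds that present the copies of $e$. Let $G$ consist of the seed, the initial states and the symbols $\beta_1,\dots,\beta_{j-1}$ of all copies. Let $Z_c$ be the symbol $\beta_j$ of copy $c$, and let $\sigma$ be the content of the register just before these $L$ rounds.

Since $M_j$ is a matching, the $2L$ private states involved have not been visited since the end of $M_{j-1}$. They are therefore functions of $G$. It follows that the prediction on copy $c$ is a function of $V_c=(G,\sigma,Z_1,\dots,Z_{c-1})$. The variables $G,Z_1,\dots,Z_L$ are independent, so the chain rule for mutual information gives
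$$\sum_{c=1}^L I(Z_c;V_c)=I(Z_1,\dots,Z_L;\sigma\mid G)\le s\ln2 .$$
By the inequalities of Pinsker and Jensen, the total variation distance between the law of $(Z_c,V_c)$ and the product of its marginals is at most $\sqrt{s\ln2/(2L)}\le\eta$ on average over $c$.

Under the product law, the rating is uniform on $W$ distinct values given $V_c$. The prediction is then inexact with probability at least $1-1/W$. In the binary case, $\min(|\hat y-y|,1)$ has expectation at least $1/2$. Both losses lie in $[0,1]$, so passing to the true law lowers their average expectation by at most $\eta$. Summing over $j$ and $e$ completes the proof. □

Our task is now to find long schedules whose ratings are explained by a factorization of small rank.

## 3 Bounded ratings

**Theorem 1** *Let $m$ be even, and set*
$$\lambda=\max\big(1,\lceil 64sT/n\rceil\big),\qquad h=\lfloor\log_{2m}(n/\lambda)\rfloor .$$
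*Assume $h\ge1$ and $T\ge mnh/2$. There are a fixed list of $T$ entries, random ratings in $\{0,1\}$, and random matrices $P\in\{0,1\}^{n\times m}$, $Q\in\{0,1\}^{m\times n}$ with $PQ\in\{0,1\}^{n\times n}$ and $\gamma(P,Q)=\sqrt{m/2}$, such that every local algorithm with $s$ shared bits has expected regret at least*
$$\frac1{16}\sqrt{mnhT}$$
*against $(P,Q)$.*

For $s=0$, we have $h=\lfloor\log_{2m}n\rfloor$. For any fixed $\delta>0$, shared memory changes only the constant, provided that $sT\le n^{2-\delta}$ and $n$ is large compared to $m$.

*Proof.* Let $K=m/2$, and consider words of length $2h$ over the alphabet $\{0,1,\dots,K\}$. The users of one copy are the words with exactly $h$ non-zero letters. Their number is
$$n_0=\binom{2h}{h}K^h\le(2m)^h\le n/\lambda .$$
The items are the pairs $(g,z)$, where $g\in\{1,\dots,K\}$ and $z$ has exactly $h-1$ non-zero letters. There are $\binom{2h}{h-1}K^h\le n_0$ of them.

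For $g,k\in\{1,\dots,K\}$ and a position $\ell$, let $M_{g,\ell,k}$ pair every user $x$ such that $x_\ell=k$ with the item $(g,z)$, where $z$ is $x$ with its $\ell$-th letter set to zero. Each $M_{g,\ell,k}$ is a matching. Together, they contain $Kh$ entries per user.

We use $L=\lfloor n/n_0\rfloor\ge\lambda$ copies, and we set $A=Ln_0Kh$ and $b=\lfloor T/A\rfloor$. Then
$$nKh/2\le A\le nKh\le T,\qquad bA\ge T/2 .$$
The schedule lists every $M_{g,\ell,k}$ exactly $b$ times. Each occurrence has its own fair bit, which is the rating of all its entries. Since $b\le 2T/n$, we have $L\ge32sb$. By Lemma 1, the expected loss of the algorithm on these $bA$ rounds is at least
$$bA\Big(\frac12-\frac1{4\sqrt{2b}}\Big). \tag{1}$$

Next, we build the comparator. Within each copy, let $\bar\beta_{g,\ell,k}$ be the majority of the $b$ bits attached to $M_{g,\ell,k}$, with ties broken arbitrarily. For any word $w$, let
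$$\pi_g(w)=\sum_{\ell:\,w_\ell\ne0}\bar\beta_{g,\ell,w_\ell}\bmod 2 .$$
Index the $m$ coordinates by $\{1,\dots,K\}\times\{0,1\}$, and set
$$\boldsymbol p_x=\sum_{g=1}^K\boldsymbol e_{(g,\pi_g(x))},\qquad \boldsymbol q_{(g,z)}=\boldsymbol e_{(g,1-\pi_g(z))}.$$
All copies use the same $m$ coordinates, and unused users and items receive the zero vector. Every inner product, including those across copies, is 0 or 1, and $\gamma(P,Q)=\sqrt K$. Within a copy, $\boldsymbol p_x\cdot\boldsymbol q_{(g,z)}=\pi_g(x)+\pi_g(z)\bmod2$. On $M_{g,\ell,k}$, this equals $\bar\beta_{g,\ell,k}$.

By Khintchine's inequality, a sum of $b$ independent random signs has expected absolute value at least $\sqrt{b/2}$. The expected loss of the comparator is therefore at most $bA\big(\frac12-\frac1{2\sqrt{2b}}\big)$. Subtracting this from Eq. (1) leaves
$$\frac{bA}{4\sqrt{2b}}=\frac{\sqrt{A\cdot bA}}{4\sqrt2}\ge\frac{\sqrt{nKhT}}{8\sqrt2}=\frac{\sqrt{mnhT}}{16}.$$
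On the remaining $T-bA$ rounds, we present a fixed entry with fresh fair bits as ratings. These rounds contribute non-negative expected regret. □

## 4 Exact predictions and semi-NMF

The schedule of Section 3 supplies about $m\log n/\log m$ distinct entries per user. In this section, we obtain almost $m^2$. We write $\mu(v,k)=\sum_{a\le k}\binom va$, and we assume $v\ge2k+1$.

### 4.1 A long schedule of small rank

Let the users and the items of one copy be the vectors in $\{0,1\}^v$. For $A\subseteq\{1,\dots,v\}$, write $u^A=\prod_{j\in A}u_j$. Given integers $\beta_S$ indexed by the sets of size at most $2k+1$, define
$$F(u,i)=\sum_{|S|\le2k+1}\beta_S\prod_{j\in S}(u_j-i_j). \tag{2}$$
Let $M_S$ be the perfect matching formed by the pairs $(u,i)$ that differ exactly on $S$. On $M_S$, the product indexed by $S'$ equals $\pm1$ if $S'\subseteq S$ and vanishes otherwise. Hence
$$F(u,i)=\pm\beta_S+\sum_{S'\subsetneq S}\pm\beta_{S'}\qquad\text{for }(u,i)\in M_S, \tag{3}$$
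where the signs depend only on $(u,i)$ and the index set. Thus $F$ hides one new symbol in each of $\mu(v,2k+1)$ matchings. The following lemma, which is the rank argument of Croot, Lev and Pach [2017], shows that its rank is only $2\mu(v,k)$ at most.

**Lemma 2** *Assume $\sum_S|\beta_S|\le\Lambda$. There are integer-valued functions $f_A$ and $g_B$, bounded by $\Lambda$ in absolute value, such that*
$$F(u,i)=\sum_{|A|\le k}u^Af_A(i)+\sum_{|B|\le k}g_B(u)\,i^B .$$

*Proof.* Expanding Eq. (2) gives the terms $(-1)^{|B|}\beta_{A\cup B}\,u^Ai^B$, where $A$ and $B$ are disjoint and $|A|+|B|\le2k+1$. Collect the terms with $|A|\le k$ in the first sum. Every other term has $|B|\le k$ and goes to the second sum. Each $\beta_S$ appears at most once in any given $f_A$ or $g_B$. □

### 4.2 Lower bounds

**Theorem 2** *Let $n\ge L2^v$, $W\ge2$, $m=2\mu(v,k)+2$ and $D=\mu(v,2k+1)$. There are random non-negative integer matrices $P$ and $Q$ of inner dimension $m$, with every entry of $PQ$ at most $2mDW$, and a fixed list of $T=L2^vD$ distinct entries, with the following property. When the ratings are the entries of $PQ$, every local algorithm with $s$ shared bits makes at least*
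$$\big(1-1/W-\sqrt{s/L}\big)\,T$$
*inexact predictions in expectation.*

*Proof.* In each of $L$ copies, draw the $\beta_S$ independently and uniformly from $\{1,\dots,W\}$. Apply Lemma 2 with $\Lambda=DW$, and write $\mu=\mu(v,k)$. With $A$ and $B$ ranging over the sets of size at most $k$, define
$$\boldsymbol p_u=\Big((u^A)_A,\ \ (\Lambda+g_B(u))_B,\ \ \Lambda\sum_A(1-u^A),\ \ 1\Big),$$
$$\boldsymbol q_i=\Big((\Lambda+f_A(i))_A,\ \ (i^B)_B,\ \ 1,\ \ \Lambda\sum_B(1-i^B)\Big).$$
Each user and item takes the functions of its own copy, and unused ones receive the zero vector. These vectors have $m$ non-negative integer coordinates.

In any inner product, including those across copies, each $A$ and each $B$ contributes at most $2\Lambda$. All entries are therefore at most $4\mu\Lambda\le2mDW$. Within a copy,
$$\boldsymbol p_u\cdot\boldsymbol q_i=F(u,i)+2\mu\Lambda .$$
List the matchings $M_S$ with $|S|\le2k+1$ in order of non-decreasing $|S|$. They are pairwise disjoint and, by Eq. (3), they form a schedule. Lemma 1 gives the result. □

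The ratings in Theorem 2 are large for two reasons: the lower-order terms in Eq. (3), and the offset that makes both factors non-negative. In semi-NMF, we can remove both.

**Theorem 3** *Let $n\ge L2^v$ and $m=2\mu(v,k)+1$. There are random matrices $P\in\mathbf R^{n\times m}$ and $Q\in\mathbf R_+^{m\times n}$, and a fixed list of $T=L2^v\binom v{2k+1}$ distinct entries on which $PQ$ is 0 or 1, with the following property. When the ratings are the entries of $PQ$, every local algorithm with $s$ shared bits has expected cumulative absolute loss at least $(1/2-\sqrt{s/L})\,T$.*

*Proof.* Let the $\beta_S$ be independent random signs for $|S|=2k+1$, and zero for smaller sets. Apply Lemma 2 with $\Lambda=\binom v{2k+1}$, and set
$$\boldsymbol p_u=\tfrac12\Big((u^A)_A,\ (g_B(u))_B,\ 1-\Lambda\sum_Au^A\Big),\qquad \boldsymbol q_i=\Big((\Lambda+f_A(i))_A,\ (i^B)_B,\ 1\Big).$$
Then $\boldsymbol q_i\ge0$ and, within a copy, $\boldsymbol p_u\cdot\boldsymbol q_i=(1+F(u,i))/2$. By Eq. (3), this equals $(1\pm\beta_S)/2$ on $M_S$ when $|S|=2k+1$. These matchings form a binary schedule, and Lemma 1 applies. □

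### 4.3 Comparison with non-local algorithms

The Halving algorithm [Littlestone, 1988] predicts by plurality among the hypotheses that are consistent with the past. Each error removes at least half of them. Standard counting then gives the following bounds, which make no claim about running time.

**Lemma 3** *Let the ratings be entries of a real $n\times n$ matrix of rank at most $m$, presented in any order.*

*(a) If all entries of the matrix lie in $\{0,\dots,Y\}$, a non-local algorithm makes at most $2m\log_2n+2mn\log_2(Y+1)$ inexact predictions.*

*(b) If all observed entries lie in $\{0,1\}$, a non-local algorithm with predictions in $\{0,1\}$ makes at most $2mn\log_2(2n^2+1)$ errors.*

*Proof.* (a) A matrix is determined by any $m$ rows and $m$ columns whose intersection has the same rank as the matrix. There are thus at most $n^{2m}(Y+1)^{2mn}$ candidates.

(b) It suffices to learn which entries of the matrix vanish. A list of $M$ polynomials of degree at most 2 in $\ell$ variables has at most $\binom{2M+\ell}{\ell}\le(2M+1)^\ell$ zero patterns [Rónyai et al., 2001]. Take $M=n^2$ and $\ell=2mn$. □

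**Corollary 1** *(a) For every $\delta\in(0,1)$, there is a constant $c$ such that the following holds for infinitely many $m$ and all $n\ge(s+1)m^c$. On noiseless rank-$m$ NMF instances with integer entries at most $m^c$, every local algorithm with $s$ shared bits can be forced to make $m^{2-\delta}n$ inexact predictions in expectation. A non-local algorithm makes $O(mn\log m)$.*

*(b) For the same parameters, on noiseless rank-$m$ semi-NMF instances with observed ratings in $\{0,1\}$, every such local algorithm can be forced to suffer expected absolute loss $m^{2-\delta}n$. A non-local algorithm suffers $O(mn\log n)$.*

*(c) Let $n=2^v$ tend to infinity. On noiseless NMF instances of rank at most $n^{0.82}$ with integer entries at most $n^3$, every local algorithm with $s=0$ can be forced to mispredict $(1-o(1))n^2$ distinct entries in expectation. A non-local algorithm makes $O(n^{1.82}\log n)$ errors.*

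*Proof.* Let $H$ be the binary entropy function. Since $H(2\alpha)/H(\alpha)\to2$ as $\alpha\to0$, we can fix $\alpha\in(0,1/4)$ such that $H(2\alpha)>(2-\delta/2)H(\alpha)$. Let $k=\lfloor\alpha v\rfloor$ and $m=2\mu(v,k)+2$. Then $m=2^{(H(\alpha)+o(1))v}$, and for large $v$,
$$\mu(v,2k+1)\ge\binom v{2k+1}=2^{(H(2\alpha)+o(1))v}\ge8m^{2-\delta}.$$
Choose $c$ so that $m^c\ge16m2^v$ for all large $v$. Then $L=\lfloor n/2^v\rfloor$ satisfies $L\ge16s$ and $L2^v\ge n/2$. Parts (a) and (b) follow from Theorem 2 with $W=2$, Theorem 3 and Lemma 3.

For (c), take $L=1$, $W=n$ and $k=\lceil0.255v\rceil$ in Theorem 2. Since $H(0.255)<0.82$, we have $m\le n^{0.82}$ and $2mDW\le n^3$ for large $v$. Since $2k+1\ge0.51v$, we have $D=(1-o(1))n$. □

## 5 Regret analysis of a local algorithm

We now show that Theorem 1 has the right dependence on $n$ and $T$. The algorithm below serves to certify this. Its states are much larger than those of NN-PA, and it does not maintain non-negative factors.

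Let $\mathrm i$ be the imaginary unit, let $\zeta(\tau)=(1+\mathrm i\tau)/2$, and consider the probability density $\omega(\tau)=\frac\pi2(\cosh\pi\tau+1)^{-1}$ on $\mathbf R$. Number the users and items together from 1 to $N$. The state of each is a bounded function $\boldsymbol z:\mathbf R\to\mathbf C^N$, and we use the real inner product
$$\langle\boldsymbol z,\boldsymbol z'\rangle=\mathrm{Re}\int\boldsymbol z(\tau)\cdot\overline{\boldsymbol z'(\tau)}\,\omega(\tau)\,d\tau .$$
Initially, $\boldsymbol z_a$ is the constant function $\boldsymbol e_a$.

> **Algorithm 1** One round of the local passive-aggressive algorithm
>
> **Input:** $\boldsymbol z_u$, $\boldsymbol z_i$, $\gamma>0$, $C\in(0,\infty]$, $\epsilon\ge0$
>
> 1. Compute $c_t=\langle\boldsymbol z_u,\boldsymbol z_i\rangle$ and predict $\hat y_t=\gamma c_t$.
> 2. Receive $y_t$ and suffer loss $\ell_t=\max(|\hat y_t-y_t|-\epsilon,0)$.
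> 3. Set $a_t=\mathrm{sign}(y_t-\hat y_t)\min(C,\ell_t/\gamma)$.
> 4. Set $\tilde{\boldsymbol z}_u=\cosh(\zeta a_t)\boldsymbol z_u+\sinh(\zeta a_t)\boldsymbol z_i$ and $\tilde{\boldsymbol z}_i=\sinh(\zeta a_t)\boldsymbol z_u+\cosh(\zeta a_t)\boldsymbol z_i$.
> 5. Set $\boldsymbol z_u=\|\tilde{\boldsymbol z}_u\|^{-2\zeta}\tilde{\boldsymbol z}_u$ and $\boldsymbol z_i=\|\tilde{\boldsymbol z}_i\|^{-2\zeta}\tilde{\boldsymbol z}_i$.

Products with functions of $\zeta$ are taken pointwise in $\tau$. For each $\tau$, the matrix with rows $\boldsymbol z_a(\tau)$ is only ever multiplied by invertible matrices, so the norms in step 5 are non-zero. Since $\mathrm{Re}\,2\zeta=1$, all states have unit norm after every round.

We use the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [2017, Corollary 3.3]. For Hermitian matrices $H_1,\dots,H_r$ and the Frobenius norm, it states that
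$$\ln\Big\|\exp\Big(\sum_jH_j\Big)\Big\|_F\le\int\omega(\tau)\ln\Big\|\prod_j\exp\big((1+\mathrm i\tau)H_j\big)\Big\|_F\,d\tau. \tag{4}$$

**Lemma 4** *Let $U$ be a real positive semidefinite $N\times N$ matrix with unit diagonal. On every sequence of rounds,*
$$\sum_{t=1}^T\Big(a_t(U_{u_t,i_t}-c_t)-\frac{a_t^2}2\Big)\le\frac{N\ln N}2 .$$

*Proof.* On round $t$, write $(u,i)=(u_t,i_t)$, $b_t=\ln\|\tilde{\boldsymbol z}_u\|^2$ and $b_t'=\ln\|\tilde{\boldsymbol z}_i\|^2$. Let $B(\tau)$ be the matrix with rows $\boldsymbol z_a(\tau)$, which is initially the identity. Steps 4 and 5 multiply it on the left by $\exp(\zeta H_t)$ and then by $\exp(\zeta H_t')$, where
$$H_t=a_t(\boldsymbol e_u\boldsymbol e_i^{\mathrm T}+\boldsymbol e_i\boldsymbol e_u^{\mathrm T}),\qquad H_t'=-b_t\boldsymbol e_u\boldsymbol e_u^{\mathrm T}-b_t'\boldsymbol e_i\boldsymbol e_i^{\mathrm T}.$$
These matrices are real symmetric and do not depend on $\tau$. Let $S=\sum_t(H_t+H_t')$. Applying Eq. (4) to the matrices $H_t/2$ and $H'_t/2$, and then Jensen's inequality, we obtain for the final $B$
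$$\mathrm{tr}\,e^S\le\int\omega(\tau)\|B(\tau)\|_F^2\,d\tau=N .$$
Hence $\lambda_{\max}(S)\le\ln N$, and
$$\sum_t\big(2a_tU_{u_t,i_t}-b_t-b_t'\big)=\mathrm{tr}(US)\le N\ln N. \tag{5}$$

Next, $\tilde{\boldsymbol z}_u\pm\tilde{\boldsymbol z}_i=e^{\pm\zeta a_t}(\boldsymbol z_u\pm\boldsymbol z_i)$. The parallelogram law gives
$$\frac{e^{b_t}+e^{b_t'}}2=\frac{1+c_t}2e^{a_t}+\frac{1-c_t}2e^{-a_t}\le e^{c_ta_t+a_t^2/2},$$
where the last step is Hoeffding's lemma. By convexity of the exponential, $b_t+b_t'\le2c_ta_t+a_t^2$. Substituting this in Eq. (5) proves the lemma. □

**Theorem 4** *Let $P$ and $Q$ be real matrices of any inner dimension with $\gamma(P,Q)\le\gamma$, and let $\ell_t^*=\max(|\boldsymbol p_{u_t}\cdot\boldsymbol q_{i_t}-y_t|-\epsilon,0)$. On every sequence of rounds, Algorithm 1 with $C<\infty$ satisfies*
$$\sum_{t=1}^T\ell_t-\sum_{t=1}^T\ell_t^*\le\gamma\Big(\frac{N\ln N}{2C}+\frac{TC}2\Big).$$
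*If all $\ell_t^*$ vanish, then Algorithm 1 with $C=\infty$ satisfies $\sum_t\ell_t^2\le\gamma^2N\ln N$.*

*Proof.* Rescale $P$ and $Q$ so that all their vectors have norm at most 1 and their inner products are divided by $\gamma$. Complete each vector to unit norm with a coordinate of its own. The resulting Gram matrix $U$ satisfies $U_{u,i}=\boldsymbol p_u\cdot\boldsymbol q_i/\gamma$.

Let $\alpha_t=|a_t|$. When $\ell_t>0$, the triangle inequality gives $a_t(U_{u_t,i_t}-c_t)\ge\alpha_t(\ell_t-\ell_t^*)/\gamma$. The same holds trivially when $\ell_t=0$. By Lemma 4,
$$\sum_t\Big(\frac{\alpha_t\ell_t}\gamma-\frac{\alpha_t^2}2-\frac{\alpha_t\ell_t^*}\gamma\Big)\le\frac{N\ln N}2 .$$
The number $\alpha_t$ maximizes $\alpha\ell_t/\gamma-\alpha^2/2$ over $[0,C]$. Each summand is therefore at least $C(\ell_t-\ell_t^*)/\gamma-C^2/2$, which proves the first claim. In the second case, each summand equals $\ell_t^2/(2\gamma^2)$. □

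Choosing $\epsilon=0$ and $C=\sqrt{N\ln N/T}$ gives regret $\gamma\sqrt{NT\ln N}$. Moreover, every rank-$m$ matrix with entries in $[-1,1]$ has a real factorization with $\gamma(P,Q)\le\sqrt m$ [Linial et al., 2007]. Together with Theorem 1, this yields the following.

**Corollary 2** *Let $m$ be even, $d=n\ge2m$, $h=\lfloor\log_{2m}n\rfloor$ and $T\ge mnh/2$. Against non-negative factorizations of inner dimension $m$ with $PQ\in[0,1]^{n\times n}$, the minimax expected regret of local algorithms lies between*
$$\frac1{16}\sqrt{mnhT}\qquad\text{and}\qquad\sqrt{2mnT\ln(2n)} .$$
*For every constant rank $m\ge2$ and $T\ge n\log_2n$, it is $\Theta(\sqrt{nT\log n})$.*

The last statement uses the lower bound for $m=2$. Theorem 4 also explains the restrictions in Section 4. On a noiseless rank-$m$ matrix with all entries in $[0,1]$, Algorithm 1 has error above $\theta$ on at most $mN\ln N/\theta^2$ rounds. A polynomial gap must therefore involve either fine accuracy, as in Theorem 2, or large unobserved entries, as in Theorem 3.

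## 6 Related work

### 6.1 Online matrix prediction

Passive-aggressive updates are due to Crammer et al. [2006] and were adapted to NMF by Blondel et al. [2014]. For joint learning, Hazan et al. [2012] obtain regret $O(\gamma\sqrt{NT\log N})$ by matrix multiplicative weights, and they prove an $\Omega(\sqrt{NT})$ lower bound for online max-cut. Herbster et al. [2016] give related mistake bounds. These algorithms are not local.

Without locality, the logarithm can be removed. By Grothendieck's inequality, $PQ$ is $O(\gamma(P,Q))$ times a convex combination of rank-one sign matrices [Srebro and Shraibman, 2005]. Exponential weights over these at most $2^N$ matrices then gives regret $O(\gamma\sqrt{NT})$. Christiano [2014] attains $O(\sqrt{NT})$ in polynomial time for online max-cut and related problems. His term "local learning" refers to the predictions and places no restriction on memory access. Corollary 2 shows that the logarithm he removes is exactly the price of two-state updates.

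### 6.2 Matrix products and complex steps

An ordered product of matrix steps need not grow as fast as the exponential of their sum. This causes linear regret for Oja's algorithm [arXiv:2612.14446]. Extending the product to complex steps was recently used in the analysis of online PCA [arXiv:2612.21107]. Section 5 relies on the same principle, in the form established by Sutter et al. [2017], and combines it with a normalization that acts on one row at a time.

### 6.3 Relation to locally decodable codes

A schedule is a sequential form of a two-query locally decodable code [Katz and Trevisan, 2000], in which each symbol can be recovered from any pair of a matching. The example in Section 2 is the Hadamard code. Recovering a polynomial of degree $2k+1$ from derivatives of order $k$ at two points is a technique from private information retrieval [Beimel et al., 2000, Woodruff and Yekhanin, 2005], and Eq. (2) is an instance of it. The information bound in Lemma 1 is the usual one for random access codes [Ambainis et al., 2002]. Repeating a label that the learner cannot yet use is familiar from learning with delays [Weinberger and Ordentlich, 2002].

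Our contribution is to realize such codes as non-negative factorizations and to derive from them separations between local and non-local learning. We are not aware of earlier separations of this kind for online matrix completion.

## 7 Conclusion

We showed that updating one user and one item at a time has a cost that no update rule can avoid in a worst-case order. For bounded matrices of constant rank, the cost is a factor $\Theta(\sqrt{\log n})$ in regret. For exact prediction in NMF, and for binary observations in semi-NMF, it can be a factor $m^{1-\delta}$ in the number of errors. It remains open whether the factor $\sqrt{\log m}$ in Corollary 2 can be removed, whether the exponent 2 in Corollary 1 is optimal, and whether states of size $O(m)$ suffice to match Corollary 2.
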